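# SHARP EXPONENTS FOR COMPARING LOCAL MAXIMA FROM RESTARTED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent restarts of a Robbins-Monro algorithm may converge to different local maximizers. We ask how accurately the gradient estimates recorded by $m$ runs of length $n$ determine the difference in height between two of them. We treat smooth confining objectives with a Morse-Smale gradient flow, additive Gaussian noise, and steps $a/k$. No procedure can resolve differences below
$$\left[m\,\min(n,m^{1/\Gamma})^{(1-\Gamma)_+}\right]^{-1/2},$$
up to an arbitrarily small power of $m$. Here $\Gamma$ is an explicit bottleneck value of the gain times the positive curvature at the critical points that join the two maximizers. Given bounds on the noise and the smoothness, a confidence interval attains this exponent, under a non-resonance condition when $\Gamma<1$. For long runs, the rate thus changes from $m^{-1/2}$ to $m^{-1/(2\Gamma)}$ when $\Gamma$ falls below one.

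## 1 INTRODUCTION

A stochastic approximation algorithm is a local search, so a simulationist who runs it several times may obtain several different answers. Hsieh and Glynn (2002) construct confidence regions from independent replications of the Robbins-Monro (R-M) algorithm. They propose that the same replications be used to test whether the optimizer found is global, and leave that problem open. Their model supplies estimates of the gradient only. A test must therefore compare the heights of two local maxima by using gradients observed on the way to them.

This paper determines the best accuracy of that comparison, to the level of exponents, for Gaussian noise and generic smooth objectives. With a fixed number of runs, the accuracy stays bounded however long the runs are. With $m$ runs, one might expect an error of order $m^{-1/2}$. That exponent is correct for large gains, but small gains do better. A rare run lingers near an unstable critical point and leaves it only when its steps have become very short. It then measures the slope up to a maximizer with great precision. The exponent is set by the curvature at such critical points, and their depth does not enter.

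Later work on confidence regions for stochastic approximation concerns a single optimizer (Chen et al. 2020; Zhu and Dong 2021; Blanchet, Glynn, and Yang 2026). Multistart stopping rules concern optima that have not yet been seen (Boender and Rinnooy Kan 1987). Gan and Jiang (1999) test global optimality through identities special to likelihoods, and Ozgul et al. (2026) study the time needed to reach a global optimum. We know of no earlier bound for the problem considered here.

The main step is to find the probability that a run is still far from the maximizers at a late iteration. That R-M avoids unstable points in the limit goes back to Pemantle (1990). The sum of the unstable eigenvalues is a familiar escape rate for flows (Bowen and Ruelle 1975; Dang and Rivière 2019) and for small-noise diffusions (Kifer 1980; Bakhtin and Chen 2021). We need a version for the R-M recursion that allows passage near several critical points in succession.

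Section 2 defines the exponent, and Section 3 gives the escape estimates. Section 4 proves the lower bound, and Section 5 constructs an interval that attains it. Sections 6 and 7 contain examples and concluding remarks.

## 2 THE BOTTLENECK EXPONENT

The objective $\alpha:\mathbb R^d\to\mathbb R$ is to be maximized. A run follows the recursion
$$\theta_{k+1}=\theta_k+\frac{a}{k+1}Z_{k+1},\qquad Z_{k+1}=\nabla\alpha(\theta_k)+\xi_{k+1}. \tag{1}$$
Here $a>0$, the $\xi_k$ are independent $N(0,\Sigma)$ row vectors, and $\Sigma$ is non-singular. The initial point is independent of the noise and has any fixed, compactly supported law. The *record* consists of the iterates $\theta_{ik}$, $0\le k\le n$, of $m$ independent runs, where $2\le n\le\infty$. It determines all the gradient estimates $Z_{ik}$ used by those runs.

Let $\varphi_t$ be the flow of $\dot x=a\nabla\alpha(x)$. For a critical point $s$, let $W^{\rm in}(s)$ and $W^{\rm out}(s)$ be the sets of points that tend to $s$ as $t\to\infty$ and as $t\to-\infty$, respectively.

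**Assumption M.**

i) $\alpha$ is infinitely differentiable, and each derivative of order at least two is bounded;

ii) there are $c_0,R>0$ such that $\nabla\alpha(x)\cdot x\le-c_0|x|^2$ for $|x|\ge R$;

iii) the Hessian $H(s)$ is non-singular at every critical point $s$;

iv) $W^{\rm out}(s)$ and $W^{\rm in}(s')$ intersect transversally for all critical points $s,s'$.

Conditions i) and ii) confine the algorithm. Conditions iii) and iv) are the Morse-Smale conditions, which hold generically. There are finitely many critical points, and every point tends to one of them. Throughout, $D$ is the closed ball of radius $2R$ about the origin.

Write $s\to s'$ if a non-constant orbit runs from $s$ to $s'$. We use two standard facts about Morse-Smale gradient flows (Banyaga and Hurtubise 2004, ch. 6). The relation $\to$ is transitive, and the closure of $W^{\rm out}(s)$ is
$$\overline W(s)=W^{\rm out}(s)\cup\bigcup_{s\to s'}W^{\rm out}(s').$$
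The statements for compact manifolds apply after a source is added at infinity. Each $\overline W(s)$ is compact and invariant, and its highest critical point is a local maximizer. Consequently, two of these sets that meet have a local maximizer in common.

If $H(s)$ has eigenvalues $\lambda_1,\dots,\lambda_d$, put
$$\gamma(s)=a\sum_{j=1}^d\max(\lambda_j,0).$$
Fix distinct local maximizers $A$ and $B$. A *chain* is a sequence $A=A_0,s_1,A_1,\dots,s_r,A_r=B$ in which the $A_i$ are local maximizers, $s_i\to A_{i-1}$, and $s_i\to A_i$. Chains exist, because the union of all the $\overline W(s)$ is the connected set $\bigcap_{t\ge0}\varphi_t(D)$. Define
$$\Gamma=\min_{\rm chains}\ \max_i\gamma(s_i),\qquad N(m,n)=m\,\min(n,m^{1/\Gamma})^{(1-\Gamma)_+}. \tag{2}$$
The quantity $N=N(m,n)$ will be the effective sample size for comparing $A$ with $B$.

To define the target without knowing $A$ and $B$ exactly, fix closed balls $D_A,D_B\subset D$. We require that $A$ and $B$ be interior to these balls and be the unique maximizers of $\alpha$ over them. For a continuous function $g$, let
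$$\Delta(g)=\max_{D_A}g-\max_{D_B}g .$$
Thus $\Delta(\alpha)=\alpha(A)-\alpha(B)$. The positive constants $c$ and $C$ below may change from line to line.

## 3 THE PROBABILITY OF A LATE RUN

We first record the usual comparison of (1) with its flow (see Benaïm 1999). Let $M_l=\sup_{k>l}|\sum_{i=l+1}^k\xi_i/i|$. Lévy's inequality gives
$$P(M_l>xl^{-1/2})\le Ce^{-cx^2}. \tag{3}$$

**Lemma 1.** *Under Assumption M, for $1\le l\le k$,*
$$|\theta_k-\varphi_{\log(k/l)}(\theta_l)|\le C(k/l)^C\left(M_l+\frac{1+|\theta_l|}{l}\right). \tag{4}$$
*With the noise held fixed, the same bound holds for the difference of the Jacobians with respect to $\theta_l$. Also, $P(\theta_{2^j}\notin D)=O(2^{-bj})$ for every $b>0$.*

**Proof.** The points $x_j=\varphi_{\log(j/l)}(\theta_l)$ satisfy $1+|x_j|\le C(j/l)^C(1+|\theta_l|)$. They obey the noiseless recursion up to errors $O((1+|x_j|)/j^2)$. Subtracting from (1), summing, and applying the discrete Gronwall inequality gives (4). The same argument applies to the linearized recursions, since the third derivatives are bounded.

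Taking $l=1$ in (3) and (4) shows that, for a fixed $C_1$, we have $|\theta_{2^i}|\le2^{C_1i}$ except with probability $O(2^{-bi})$ for every $b$. Outside a further event of that order, $M_{2^l}\le2^{-l/3}$ for all $l\ge i$. Condition ii) gives $|\varphi_t(x)|\le\max(R,e^{-ac_0t}|x|)$. For large $i$, (4) therefore yields
$$|\theta_{2^{l+1}}|\le\max(2R,q|\theta_{2^l}|),\qquad l\ge i,$$
with a fixed $q<1$. Hence $\theta_{2^j}\in D$ for all $j\ge C_2i$. Take $i=\lfloor j/C_2\rfloor$. □

Put $f=\varphi_{\log2}$. A *$\kappa$-sequence* is a sequence of maps $f_0,f_1,\dots$ with $\|f_j-f\|_{C^1(D)}\le\kappa$. Its orbits are given by $z_{j+1}=f_j(z_j)$. For small $\kappa$, these maps send $D$ into itself. Let $F_j$ be the random map $\theta_{2^j}\mapsto\theta_{2^{j+1}}$. By Lemma 1,
$$\|F_j-f\|_{C^1(D)}\le C2^{-j/3}\quad\text{on }\mathcal G_j=\{M_{2^j}\le2^{-j/3}\}, \tag{5}$$
and $P(\mathcal G_j^c)\le C\exp(-c2^{j/3})$.

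### 3.1 Orbits Near a Critical Point

Place a critical point $s$ at the origin. Write $z=z^++z^-$ according to the positive and negative eigenspaces $E^\pm$ of $H(s)$, and let $u=\dim E^+$. The matrix $Q=Df(0)=2^{aH(s)}$ expands $E^+$ and contracts $E^-$, each by a factor of at least some $\mu>1$. Its determinant on $E^+$ is $2^{\gamma(s)}$. Set $\rho=\mu^{-1/2}$ and
$$U=\{z:|z^+|\le r,\ |z^-|\le r\},\qquad \mathcal C=\{v:|v^-|\le|v^+|\}.$$
Given $\omega>0$, choose $r$ and then $\kappa$ so small that $e_j(z)=f_j(z)-zQ$ is $\omega$-Lipschitz on $U$ and bounded there by $\omega r$. A *secant* of a set is a difference of two of its points. The following facts hold for small $\omega$.

**(L1)** Let $v=z-z'\ne0$ be a secant of $U$, and let $w=f_j(z)-f_j(z')$. If $v\in\mathcal C$, then $w$ is interior to $\mathcal C$ and $|w^+|\ge\rho^{-1}|v^+|$. If $v\notin\mathcal C$, then $|w^-|\le\rho|v^-|$. Both statements follow from $|w-vQ|\le\omega|v|$, and they also hold for tangent vectors.

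**(L2)** Suppose all secants of $S\subset U$ lie in $\mathcal C$. Then $f_j$ multiplies the volume of the projection of $S$ on $E^+$ by a factor between $2^{\gamma(s)}(1-2\omega)^u$ and $2^{\gamma(s)}(1+2\omega)^u$. Indeed, $z^+\mapsto f_j(z)^+$ is $Q$ followed by a map that changes distances by factors in $[1-2\omega,1+2\omega]$.

**(L3)** If $z_0,\dots,z_T\in U$, then $|z_j|\le Cw_j$, where
$$w_j=\rho^j+\rho^{T-j}+\sum_{i<T}\rho^{|i-j|}|f_i(0)|.$$
To see this, solve forward for $z^-$ and backward for $z^+$, obtaining
$$|z_j|\le r\mu^{-j}+r\mu^{j-T}+\sum_{i<T}\mu^{1-|i-j|}\big(\omega|z_i|+|f_i(0)|\big).$$
Since $w_i\le\rho^{-|i-j|}w_j$, the maximum $X$ of $|z_j|/w_j$ satisfies $X\le C+C\omega X$.

**(L4)** Let $Y=\{y\notin\operatorname{int}U:f^{-j}(y)\in U\text{ for all }j\ge1\}$. This set is compact, and (L3) shows that it lies in $W^{\rm out}(s)\setminus\{s\}$. If an orbit starting in $U$ first leaves $U$ at time $\tau$, then $z_\tau$ lies in any prescribed neighborhood of $Y$, provided that $\tau$ is large and $\kappa$ is small. This is because every limit of exit points, as $\tau\to\infty$ and $\kappa\to0$, belongs to $Y$.

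We also use the standard description of the tangent spaces of $W^{\rm in}(s)$ and $W^{\rm out}(s)$. They consist of the vectors that tend to zero under the forward and backward linearized flow, respectively.

### 3.2 An Upper Estimate

The next proof adapts the inclination argument of hyperbolic dynamics (Palis and de Melo 1982).

**Lemma 2.** *Assume M. Let $K\subset D$ be compact, and let $\beta>0$ satisfy $\gamma(s)>\beta$ whenever $\overline W(s)$ meets $K$. Then there are $\kappa,C>0$ such that, for every $\kappa$-sequence and every $T$,*
$$\operatorname{vol}\{z_0\in D:z_T\in K\}\le C2^{-\beta T}.$$

**Proof.** For a subspace $V$ and $\eta\le3/4$, call a Borel set *$(V,\eta)$-flat* if each secant $v$ is within $\eta|v|$ of $V$. Its Hausdorff measure $\operatorname{vol}_{\dim V}$ is then comparable to the volume of its projection on $V$. We prove two statements for each critical point $s$, by induction in decreasing order of $\alpha(s)$.

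(a) If $\overline W(s)$ misses $K$, then for small $\kappa$ no orbit starting sufficiently near $s$ ever meets $K$.

(b) If $x\in D\cap W^{\rm in}(s)$ and $V+T_xW^{\rm in}(s)=\mathbb R^d$, then there are $\eta,\kappa,C>0$ such that
$$\operatorname{vol}_{\dim V}\{z_0\in S:z_T\in K\}\le C2^{-\beta T} \tag{6}$$
for all $T$, all $\kappa$-sequences, and all $(V,\eta)$-flat sets $S\subset D$ within distance $\eta$ of $x$.

The lemma follows from (b) with $V=\mathbb R^d$ and the compactness of $D$.

For (a), take $U$ disjoint from $K$. Each $y\in Y$ tends to a higher critical point $s'$, and both its forward orbit and $\overline W(s')$ lie in $\overline W(s)$. By continuity and (a) for $s'$, orbits starting near $y$ avoid $K$ when $\kappa$ is small. Finitely many such neighborhoods cover $Y$. An orbit starting close to $s$ either stays in $U$ or leaves it late, so (L4) proves (a).

If $\overline W(s)$ misses $K$, then (a) makes the set in (6) empty for large $T$, which proves (b). Otherwise, fix $\beta'\in(\beta,\gamma(s))$ and choose $U$ so that the factor in (L2) is at least $2^{\beta'}$.

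*Leaving $U$.* For $y\in Y$, let $V_y=T_yW^{\rm out}(s)$. By transversality and the induction hypothesis, (b) holds for $(y,V_y)$, with some constant $\eta_y$. Consider two orbits of one $\kappa$-sequence that lie in $U$ before time $\tau$ and whose initial difference is in $\mathcal C$. We claim that their difference $v$ at time $\tau$ is within $\eta_y|v|$ of $V_y$, provided that both are then close to $y$, $\tau$ is large, and $\kappa$ is small.

If the claim failed, a limit of normalized differences would give a unit vector $v\notin V_y$. The same normalization, applied to the differences $j$ steps earlier, would give the limit $vDf^{-j}(y)$. By (L1), this has length at most $\sqrt2\rho^j$. That forces $v\in V_y$, a contradiction.

Cover $Y$ by finitely many neighborhoods in which the claim holds, each within $\eta_y$ of its center $y$. Choose $\tau_0$ and $\kappa$ so that the claims and (L4) apply for $\tau\ge\tau_0$. Let $S'\subset U$ have all its secants in $\mathcal C$, and suppose its orbits stay in $U$ through time $\tau_0$.

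Consider the points of $S'$ that first leave $U$ at a given time $\tau\le T$. Their images at time $\tau$ form a bounded number of flat pieces, to each of which the induction hypothesis applies. Pulling back by (L2) gains a factor $C2^{-\beta'\tau}$. The points that stay in $U$ through time $T$ have measure at most $C2^{-\beta'T}$, again by (L2). Therefore
$$\operatorname{vol}_u\{z_0\in S':z_T\in K\}\le C2^{-\beta'T}+C\sum_{\tau\le T}2^{-\beta'\tau}2^{-\beta(T-\tau)}\le C2^{-\beta T}. \tag{7}$$

*Entering $U$.* Suppose first that $V$ is complementary to $T_xW^{\rm in}(s)$. The forward images of a non-zero vector in $V$ do not tend to zero. By (L1), they eventually enter the interior of $\mathcal C$ and stay there. By compactness of the unit sphere in $V$, this has happened for all such vectors by some time $j_0$. We may also assume that $f^j(x)\in\operatorname{int}U$ for $j\ge j_0$. For small $\eta$ and $\kappa$, the first $j_0$ maps carry $S$, with uniform bi-Lipschitz constants, onto a set $S'$ as above. Now (7) gives (6).

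For general $V$, choose $V'\subset V$ complementary to $T_xW^{\rm in}(s)$. Slice $S$ by fixing the projection on the orthogonal complement of $V'$ in $V$. Every slice is $(V',\eta)$-flat, so Fubini's theorem gives (6). □

**Proposition 1.** *Assume M. Let $K_0$ be closed, and let $\beta>0$ satisfy $\gamma(s)>\beta$ whenever $\overline W(s)$ meets $K_0$. Then*
$$P(\theta_k\in K_0\text{ for some }k\ge l)\le Cl^{-\beta},\qquad l\ge1.$$

**Proof.** Choose $\beta_1>\beta$ with the same property, and put
$$K=\{x\in D:\operatorname{dist}(\varphi_t(x),K_0)\le\eta\text{ for some }t\in[0,1]\}.$$
The sets $\overline W(s)$ are compact and invariant. For small $\eta$, those that miss $K_0$ therefore miss $K$.

Let $j=\lceil\iota T\rceil$, where $\iota>0$ is small. Except with probability $O(2^{-\beta T})$, we have $\theta_{2^j}\in D$ and all the events $\mathcal G_i$, $i\ge j$, occur. For large $T$, a visit to $K_0$ during $[2^T,2^{T+1})$ then implies $\theta_{2^T}\in K$, by (4).

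The vector $\theta_{2^j}$ is independent of the later noise. Its last Gaussian step bounds its density by $C2^{jd}$. Conditioning on the later noise and using Lemma 2 bounds the remaining probability of a visit by $C2^{jd}2^{-\beta_1(T-j)}$. This is $O(2^{-\beta T})$ for small $\iota$. Now sum over $T$. □

### 3.3 A Lower Estimate

**Proposition 2.** *Assume M. Let $s\to A'$, where $A'$ is a local maximizer, and let $\gamma'>\gamma(s)$. There are $c,C>0$ and a compact set $E\subset W^{\rm in}(A')$ such that, for all large $J$ and all integers $0\le L\le J$,*
$$P\big(|\theta_{2^J}-s|\le C2^{-cL},\ f^L(\theta_{2^J})\in E\big)\ge c\,2^{-\gamma'(J+L)}. \tag{8}$$

**Proof.** Choose $U$ so that the factor in (L2) is at most $2^{\gamma'}$. On an orbit from $s$ to $A'$, take $y$ with $f^{-j}(y)\in\operatorname{int}U$ for all $j\ge0$. Let $E\subset W^{\rm in}(A')$ be a closed ball about $y$.

For every $p\in U$, a $\kappa$-sequence has an orbit $z_0,\dots,z_T$ in $U$ with $z_0^-=p^-$ and $z_T^+=p^+$. Indeed, these two conditions and the assignments
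$$z_{j+1}^-\leftarrow z_j^-Q+e_j(z_j)^-,\qquad z_j^+\leftarrow\big(z_{j+1}^+-e_j(z_j)^+\big)Q^{-1}$$
define a continuous map of $U^{T+1}$ into itself. Brouwer's theorem supplies a fixed point.

This orbit ends in $E$ if $T$ is large and $\kappa$ and $|p^+-y^+|$ are small. Otherwise, a limit would give $y'\ne y$ with $y'^+=y^+$ whose backward $f$-orbit stays in $U$. By (L1), the differences $f^{-j}(y')-f^{-j}(y)$ would all lie outside $\mathcal C$ and grow geometrically, which is impossible in $U$.

Apply (L2) for each fixed $p^-$, and then integrate over $p^-$. This gives
$$\operatorname{vol}\{z_0:z_0,\dots,z_T\in U,\ z_T\in E\}\ge c2^{-\gamma'T}. \tag{9}$$

Fix $j_0$ large. The event $\bigcap_{j\ge j_0}\mathcal G_j$ has probability at least $1/2$, and on it $(F_{j_0},\dots,F_{J-1},f,f,\dots)$ is a $\kappa$-sequence. The vector $\theta_{2^{j_0}}$ is independent of the later noise, and its density is bounded below on $U$. Use (9) with $T=J-j_0+L$. For the resulting orbits, (L3) at index $J-j_0$ and (5) give $|\theta_{2^J}-s|\le C2^{-cL}$. □

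These propositions also quantify the avoidance of unstable points. Let $\gamma_0$ be the least positive value of $\gamma(s)$. Proposition 1, Proposition 2 with a fixed large $L$, and Lemma 1 show that $\theta_k$ lies outside a small fixed neighborhood of the local maximizers with probability $k^{-\gamma_0+o(1)}$.

## 4 A LOWER BOUND FOR ALL PROCEDURES

The following bound applies even if the objective is known up to one real parameter. We write $\|\cdot\|_{TV}$ for total variation distance.

**Theorem 1.** *Assume M. There is a smooth, compactly supported function $\psi$ that equals one near $A$, vanishes near $B$, and is constant near every critical point, with the following properties. If $P_h$ is the law of the record for the objective $\alpha+h\psi$, then:*

*a) for fixed $m$, $\sup_n\|P_h-P_0\|_{TV}\to0$ as $h\to0$;*

*b) for every $\varepsilon>0$, $\|P_h-P_0\|_{TV}\to0$ as $m\to\infty$, uniformly over $2\le n\le\infty$ and $|h|\le m^{-\varepsilon}N(m,n)^{-1/2}$.*

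**Proof.** Let $\mathcal A$ consist of $A$ and the local maximizers joined to it by chains with every $\gamma(s_i)<\Gamma$. Then $B\notin\mathcal A$. If $\gamma(s)<\Gamma$, either all the maximizers in $\overline W(s)$ belong to $\mathcal A$ or none does. Let $\Omega_1$ and $\Omega_0$ be the unions of the sets $\overline W(s)$ of these two kinds. They are compact, and they are disjoint because they share no maximizer. Moreover, $A\in\Omega_1$ and $B\in\Omega_0$.

Take $\psi$ equal to one near $\Omega_1$, with support that misses $\Omega_0$ and every critical point outside $\Omega_1$. Proposition 1 applies to $K_0=\operatorname{supp}\nabla\psi$ with any $\beta<\Gamma$.

Order the gradient evaluations by iteration, and within an iteration by run. Let $\nu$ count those made in $K_0$. Let $P_h'$ be the law obtained by applying the perturbation at only the first $\nu_0$ of these. The chain rule bounds the Kullback-Leibler divergence between $P_0$ and $P_h'$ by $Ch^2\nu_0$. Since $P_h$ and $P_h'$ agree on $\{\nu\le\nu_0\}$, their distance is at most $P_h'(\nu>\nu_0)$. Pinsker's inequality now gives
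$$\|P_h-P_0\|_{TV}\le P_0(\nu>\nu_0)+C|h|\sqrt{\nu_0}. \tag{10}$$
By Proposition 1, $\nu$ is finite $P_0$-almost surely even when $n=\infty$. This proves a).

For b), take $\nu_0=\lceil m^{3\varepsilon/2}N\rceil$. The second term of (10) tends to zero. If $\Gamma>1$, choose $\beta\in(1,\Gamma)$. Then $E\nu\le Cm$, and the first term tends to zero as well.

If $\Gamma\le1$, take $\beta<\Gamma$ and $l=\lceil m^{(1+\iota)/\beta}\rceil$ with $\iota>0$. The probability that any run visits $K_0$ at or after time $l$ is at most $Cm^{-\iota}$. The expected number of earlier evaluations in $K_0$ is at most $Cm\min(n,l)^{1-\beta}$. For $\beta$ close to $\Gamma$ and $\iota$ small, this is at most $Cm^\varepsilon N$, uniformly in $n$. Markov's inequality completes the proof. □

**Corollary 1.** *Assume M, and put $h=m^{-\varepsilon}N^{-1/2}$. As $m\to\infty$:*

*a) If $\alpha$ has exactly the two global maximizers $A$ and $B$, then $A$ is the unique global maximizer of $\alpha+h\psi$, and $B$ is that of $\alpha-h\psi$. For every test between these objectives, the sum of the two error probabilities tends to one.*

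*b) Any confidence interval for $\Delta$ with coverage at least $1-\delta$ at both $\alpha$ and $\alpha+h\psi$ has length at least $h$ with $P_0$-probability at least $1-2\delta-o(1)$.*

**Proof.** The perturbation $\pm h\psi$ adds $\pm h$ near $A$ and nothing near $B$. For small $h$, this identifies the global maximizers in a) and gives $\Delta(\alpha+h\psi)=\Delta(\alpha)+h$. Part a) follows from Theorem 1. In b), Theorem 1 shows that the interval contains both values of $\Delta$ with the stated probability. □

## 5 A CONFIDENCE INTERVAL THAT ATTAINS THE EXPONENT

We fit the objective to the recorded gradients by penalized least squares. Such fits are used to reconstruct free energy surfaces (Stecher, Bernstein, and Csányi 2014). The confidence set is the self-normalized one of Abbasi-Yadkori, Pál, and Szepesvári (2011), in a kernel form as in Chowdhury and Gopalan (2017). Our contribution is the bound on its size when the design is generated by restarts.

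Fix an integer $p\ge2d+2$. Let $\mathcal H$ be the Sobolev space $H^p(D)$, with norm $\|\cdot\|$; it embeds in $C^{p-d}(D)$. Suppose that bounds $\Sigma\le\sigma^2I$ and $\|\alpha\|\le b_0$ are given. Sums over $(i,k)$ below include the iterates $\theta_{ik}\in D$ with $1\le k<\min(n,m^{\sqrt p})$. Define a finite-rank positive operator $G$ and a norm $\|\cdot\|_*$ by
$$\langle g,Gg\rangle=\sigma^{-2}\sum_{i,k}|\nabla g(\theta_{ik})|^2,\qquad\|g\|_*^2=\|g\|^2+\langle g,Gg\rangle .$$
Let $\hat\alpha$ minimize $\|g\|^2+\sigma^{-2}\sum_{i,k}|Z_{i,k+1}-\nabla g(\theta_{ik})|^2$. Set
$$b=b_0+\sqrt{\log\det(I+G)+2\log(1/\delta)},\qquad \mathcal I_p=\{\Delta(g):\|g-\hat\alpha\|_*\le b\}.$$
The interval $\mathcal I_p$ uses neither $\Gamma$ nor the locations of the unstable critical points. Its analysis needs one more condition when $\Gamma<1$.

**Assumption N.** Some chain attaining (2) has the following property. At each $s_i$, the Hessian eigenvalues satisfy $\sum_jl_j\lambda_j\ne0$ for all non-negative integers $l_1,\dots,l_d$ that are not all zero.

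This excludes a null set of eigenvalues. It is automatic at a local minimizer, and hence always holds when $d=1$. Local maximizers satisfy the same non-resonance property. The property allows us to extrapolate from an orbit to a nearby critical point.

**Lemma 3.** *Let $s$ be a non-resonant critical point, and let $q\ge1$. There is a bounded function $w_s$ on $[0,1]$, with integral one, such that for all $x$ near $s$ and all $g\in C^q(D)$,*
$$\left|\int_0^1w_s(t)g(\varphi_t(x))\,dt-g(s)\right|\le C|x-s|^q\|g\|_{C^q}.$$

**Proof.** Composition with $\varphi_t$ acts as a one-parameter linear group on the Taylor jets at $s$ of order less than $q$ that have no constant term. In the eigenbasis of $H(s)$, its generator is triangular with respect to degree. Its eigenvalues are the numbers $a\sum_jl_j\lambda_j$ with $1\le\sum_jl_j<q$, and none is zero.

The matrix entries of the group therefore lie in the span of finitely many functions $t^je^{\zeta t}$ with $\zeta\ne0$. This span does not contain the constant function. Choose a bounded $w_s$ orthogonal to it, with integral one. The expression inside the absolute value then has zero jet at $x=s$, and Taylor's theorem applies. □

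**Proposition 3.** *Assume M, and assume N if $\Gamma<1$. Fix $\varepsilon>0$ and take $p$ sufficiently large. With probability tending to one as $m\to\infty$, uniformly in $n$, all $g\in\mathcal H$ satisfy*
$$\sup_D\big(|\nabla g|+|\nabla^2g|\big)\le m^{\varepsilon-1/2}\|g\|_* \tag{11}$$
*and*
$$|g(A)-g(B)|+|\nabla g(A)|+|\nabla g(B)|\le m^\varepsilon N^{-1/2}\|g\|_*. \tag{12}$$

**Proof.** For (11), we use only the points $\theta_{i1}$, whose density is bounded below on $D$. Let $\ell=m^{-\iota}$ with $\iota>0$ small. Choose $O(\ell^{-d})$ cubes of side $\ell$ inside $D$ so that every point of $D$ is within $C\ell$ of one. Divide each cube into a large fixed number of equal subcubes. By equivalence of norms, a polynomial of degree at most $p-d-2$ is bounded near the cube by a constant times its maximum on any set that meets every subcube.

With probability tending to one, each subcube contains at least $cm\ell^d$ of the $\theta_{i1}$. It then contains a point at which $|\nabla g|\le C(m\ell^d)^{-1/2}\|g\|_*$. Taylor approximation of $\nabla g$ yields
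$$\sup_D\big(|\nabla g|+\ell|\nabla^2g|\big)\le C\big((m\ell^d)^{-1/2}+\ell^{p-d-1}\big)\|g\|_* .$$
Taking $\iota$ small and then $p$ large proves (11).

Put $n_*=\min(n,m^{1/\Gamma})$. If $\Gamma\ge1$ or $n_*\le m^\varepsilon$, then (12) follows from (11) with $\varepsilon/4$ in place of $\varepsilon$. Assume from now on that $\Gamma<1$ and $n_*>m^\varepsilon$. Note that $N\le m^{1/\Gamma}$. By summing along the chain in Assumption N, it suffices to bound
$$\Lambda(g)=|g(A')-g(s)|+|\nabla g(A')|$$
for a single link $s\to A'$, where $s$ is non-resonant and $\gamma(s)\le\Gamma$.

We choose a new small $\iota\le\varepsilon/8$, and then take $p$ large. The symbol $\lesssim$ hides a factor $Cm^{C'\iota}$ in which $C'$ does not depend on $\iota$ or $p$. By homogeneity, we may take $\|g\|=1$.

*Step 1: There are enough late runs.* Let $L=\lceil\iota\log_2m\rceil$. Choose $J$ with $n_*/2<2^{J+3L}\le n_*$, and put $k_1=2^J$. For large $m$, we have $J\ge L$ and $k_1\ge m^{\varepsilon/2}$. Call a run *late* if it satisfies the event in (8) with $\gamma'=\Gamma+\iota\Gamma^2$. The number $m'$ of late runs is binomial, with mean at least
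$$cm(n_*m^{-2\iota})^{-\gamma'}\ge cm^{\iota\Gamma}\,mn_*^{-\Gamma}.$$
Since $mn_*^{-\Gamma}\ge1$, with probability tending to one we have $m'\ge mn_*^{-\Gamma}$, and hence
$$(m'k_1)^{-1/2}\lesssim N^{-1/2}. \tag{13}$$
From now on, condition on all runs through time $k_1$.

*Step 2: Integration along the flow.* For a late run, let $x(t)=\varphi_t(\theta_{k_1})$ and $t_1=2L\log2$. Both $|x(1)-s|$ and $|x(t_1)-A'|$ are at most $Cm^{-c\iota}$. Apply Lemma 3 to $g$ at $s$ and at $A'$, and to the components of $\nabla g$ at $A'$. Take $q$ so large that the errors are $O(m^{-1/\Gamma})$. The weights have integral one and the velocity of $x(t)$ is bounded, so
$$\Lambda(g)\le C\int_1^{t_1+1}|\nabla g(x(t))|\,dt+Cm^{-1/\Gamma}. \tag{14}$$

*Step 3: From the flow to the law of the iterates.* For $1\le t\le t_1+1$, let $k=k(t)=\lfloor k_1e^t\rfloor$. Then $2k_1\le k<n_*$, so these times are used by the procedure when $\sqrt p\ge1/\Gamma$. Lemma 1 gives
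$$\sup_t|\theta_{k(t)}-x(t)|\lesssim M_{k_1}+k_1^{-1}. \tag{15}$$
Put $q_0=\lceil4/(\varepsilon\Gamma)\rceil$. We claim that every polynomial $\pi$ of degree at most $q_0$ satisfies
$$|\pi(x(t))|\lesssim E|\pi(\theta_{k(t)})|. \tag{16}$$

Let $l=\lceil(1-\eta)k\rceil$ for a small constant $\eta$. Condition on the run through time $l$, and let $x'$ be its noiseless continuation to time $k$. Put $\tau^2=a^2\sum_{l<j\le k}j^{-2}$. By the inequalities of Gronwall and Doob, $X=(\theta_k-x')/\tau$ is within $L^2$ distance $C\eta$ of the $N(0,\Sigma)$ vector $(a/\tau)\sum_{l<j\le k}\xi_j/j$.

For small $\eta$, the conditional mean of $|\tilde\pi(X)|$ is therefore at least a constant times the norm of the coefficients of $\tilde\pi$, for every $\tilde\pi$ of degree at most $q_0$. Otherwise, compactness and Fatou's lemma would give a non-zero polynomial that vanishes almost surely at a non-degenerate Gaussian vector. Thus, with $y=(x(t)-x')/\tau$,
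$$|\pi(x(t))|\le C(1+|y|)^{q_0}E\big[|\pi(\theta_k)|\,\big|\,\theta_l\big].$$
Since $y=X-(\theta_k-x(t))/\tau$, (3) and (15) give $E|y|\lesssim1$. Restricting to the event $|y|\le2E|y|$, which has probability at least $1/2$, proves (16).

Extend $\nabla g$ by zero outside $D$. Because $|x(t)|\le R$, this extension differs from its Taylor polynomial of degree $q_0$ at $x(t)$ by at most $C|\theta-x(t)|^{q_0+1}$, at every $\theta\in\mathbb R^d$. By (3), (15), and the choice of $q_0$, the expected remainder at $\theta_{k(t)}$ is $\lesssim m^{-1/\Gamma}$. Combining (14) and (16), every late run $i$ satisfies
$$\Lambda(g)\lesssim EY_i(g)+m^{-1/\Gamma},\qquad Y_i(g)=\int_1^{t_1+1}|\nabla g(\theta_{i,k(t)})|\,dt. \tag{17}$$

*Step 4: From expectations to the record.* By (15), the variable $Y_i(g)$ differs from the integral in (14) by $\lesssim M_{k_1}+k_1^{-1}$. That integral is fixed by our conditioning. Hence, by (3), the independent variables $Y_i(g)-EY_i(g)$ are sub-Gaussian with scale $\lesssim k_1^{-1/2}$.

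The unit ball of $C^q(D)$ has a uniform $\eta$-net whose log-cardinality is at most $C\eta^{-d/q}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). For large $p$, the gradients of the unit ball of $\mathcal H$ therefore have an $m^{-1/\Gamma}$-net with at most $\exp(m^\iota)$ members. Apply the sub-Gaussian tail bound at $m^\iota$ times the scale of the average, and take a union bound over this net. With probability tending to one,
$$\sup_{\|g\|\le1}\left|\frac1{m'}\sum_{i\ \rm late}\big(Y_i(g)-EY_i(g)\big)\right|\lesssim(m'k_1)^{-1/2}+m^{-1/\Gamma}.$$
Finally, $k(t)$ takes each value on an interval of length at most $1/k_1$. The Cauchy-Schwarz inequality gives
$$\frac1{m'}\sum_{i\ \rm late}Y_i(g)\le\sigma\sqrt{t_1}\,(m'k_1)^{-1/2}\|g\|_* .$$
Together with (13) and (17), these bounds show that $\Lambda(g)\lesssim N^{-1/2}\|g\|_*$. Taking $\iota$ small proves (12). □

**Theorem 2.** *Suppose that $\Sigma\le\sigma^2I$ and $\|\alpha\|\le b_0$.*

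*a) For all $m$ and $n$, $P(\Delta(\alpha)\in\mathcal I_p)\ge1-\delta$. This requires neither M nor N.*

*b) Assume M, and assume N if $\Gamma<1$. For every $\varepsilon>0$, if $p$ is sufficiently large, then the length of $\mathcal I_p$ is at most $m^\varepsilon N(m,n)^{-1/2}$ with probability tending to one as $m\to\infty$, uniformly over $2\le n\le\infty$.*

**Proof.** Define $S\in\mathcal H$ by $\langle S,g\rangle=\sigma^{-2}\sum_{i,k}\xi_{i,k+1}\cdot\nabla g(\theta_{ik})$. Then $\hat\alpha-\alpha=(I+G)^{-1}(S-\alpha)$, so
$$\|\hat\alpha-\alpha\|_*\le b_0+\langle S,(I+G)^{-1}S\rangle^{1/2}.$$
For fixed $g$, successive conditioning gives $E\exp(\langle S,g\rangle-\frac12\langle g,Gg\rangle)\le1$. Integrate $g$ against standard Gaussian laws on finite-dimensional subspaces increasing to $\mathcal H$. Fatou's lemma gives
$$E\left[\det(I+G)^{-1/2}\exp\left(\tfrac12\langle S,(I+G)^{-1}S\rangle\right)\right]\le1. \tag{18}$$
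Markov's inequality proves a).

For b), consider the functions whose derivatives of order less than $p-d$ vanish on a $1/q$-net of $D$. They form a subspace of codimension $O(q^d)$, on which $|\nabla g|\le Cq^{-(p-d-1)}\|g\|$. With $\zeta=2(p-d-1)/d$, the $j$th eigenvalue of $G$ is thus at most $Cm^{1+\sqrt p}j^{-\zeta}$. It follows that
$$\log\det(I+G)\le Cm^{(1+\sqrt p)/\zeta}.$$
This exponent tends to zero as $p\to\infty$. Fix $\varepsilon'<\min(\varepsilon/2,1/4)$. By (18), for large $p$ and with probability tending to one, every function $\alpha+g$ within $\|\cdot\|_*$-distance $b$ of $\hat\alpha$ has $\|g\|_*\le m^{\varepsilon'}$.

Apply Proposition 3 with $\varepsilon'$. By (11), the Hessians of all these functions $g$ tend to zero uniformly. Since $\alpha(x)\le\alpha(A)-c|x-A|^2$ on $D_A$,
$$0\le\max_{D_A}(\alpha+g)-(\alpha+g)(A)\le C|\nabla g(A)|^2 .$$
The same holds at $B$. Now (12) gives $|\Delta(\alpha+g)-\Delta(\alpha)|\le Cm^{2\varepsilon'}N^{-1/2}$, which proves b). □

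If $\|\alpha\|<b_0$, the alternatives of Corollary 1 eventually satisfy the same norm bound. Under the conditions of b), the exponent is therefore optimal at each such objective, among all intervals with the guarantee in a).

## 6 EXAMPLES

In both models, the polynomial is modified outside a large ball so as to have negative quadratic tails and no further critical points.

### 6.1 Model 1

Let $d=1$ and $\alpha(\theta)=\theta^2/2-\theta^4/4$. The maximizers are $\pm1$, where the Hessian is $-2$. The only other critical point is the origin, so $\Gamma=a$. With sufficiently long runs, the best accuracy, up to arbitrarily small powers of $m$, is
$$m^{-1/(2a)}\quad\text{for }a<1,\qquad m^{-1/2}\quad\text{for }a\ge1.$$
The eigenvalue condition of Hsieh and Glynn (2002) holds at both maximizers when $a>1/4$, so it is compatible with both regimes. The gain $a=1/2$, which minimizes the asymptotic variance of the last iterate, gives accuracy $1/m$.

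### 6.2 Model 2

Let $d=2$ and $0<\lambda\le1/4$. In polar coordinates $(r,\phi)$, put
$$\alpha=\frac{\lambda r^2}{2}+\frac{r^4(3+\cos2\phi)}{8}-\frac{r^6}{6}.$$
There are two maximizers on the horizontal axis, two saddles on the vertical axis, and a local minimizer at the origin. The saddles have equal heights, so no orbit joins them and transversality holds.

At a saddle, $r^4=r^2+\lambda$, and the positive Hessian eigenvalue is $r^2/2>1/2$. The origin has Hessian $\lambda I$ and is joined to both maximizers along the horizontal axis. Hence $\Gamma=2a\lambda$, and Assumption N holds.

When $2a\lambda<1$, long runs give accuracy $m^{-1/(4a\lambda)}$, again up to arbitrarily small powers of $m$. The exponent is set by runs that linger at the bottom of the crater. The two mountain passes do not affect it.

## 7 CONCLUDING REMARKS

In the setting studied here, the effective sample size for comparing two local maxima is given by (2). Lengthening the runs does not improve the exponent when $\Gamma\ge1$. When $\Gamma<1$, it does so only until $n$ reaches $m^{1/\Gamma}$. These limits concern the information that the restarts themselves produce. A simulationist who can also estimate objective values, or who can place additional gradient evaluations between the maximizers, is not subject to them.

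Several questions remain open:

1. Replace the factors $m^{\pm\varepsilon}$ by exact orders, and determine the rate for objectives of limited smoothness;
2. Decide whether Assumption N can be removed, and find the exponent when transversality fails;
3. Extend the escape estimates to non-Gaussian and state-dependent noise.
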